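\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bs}{\boldsymbol}

\title{Characterizing the Pure Nash Equilibria of the Linear Fisher Market Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Fisher market game, buyers report linear utility functions and receive a market equilibrium of the reports. Adsul et al. gave necessary conditions for a pure Nash equilibrium (NE), characterized the symmetric and the two-buyer NE, and left the general case open. Under their assumption that utilities and reports are positive, we give a necessary and sufficient condition for any number $m\ge2$ of buyers and $n$ of goods. It consists of a \emph{balance} condition on the solution graph and, for each buyer, fewer than $D(m-2,n-1)$ inequalities, where $D$ is the Delannoy number. The condition can be checked exactly in time $N^{O(\min(m,n))}$ on inputs of length $N$. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(m)$ or to $o(n)$. We also show that the description of the two-buyer NE by few convex sets does not extend. With three buyers exponentially many convex sets may be needed, and it is NP-hard to decide whether a payoff tuple arises at a NE.
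\end{abstract}

\section{Introduction}\label{intro}
The Fisher market \cite{fisher} is a basic model of how prices divide scarce goods. It has a set $\mathcal B$ of $m$ buyers and a set $\mathcal G$ of $n$ divisible goods, each in unit supply. Buyer $i$ brings money $m_i$, and in the linear case she values a bundle $\bs x_i=(x_{ij})_{j\in\mathcal G}$ at $\bs u_i\cdot\bs x_i$. Prices $\bs p$ and an allocation $X=[x_{ij}]$ form a market equilibrium when two requirements are met.
\begin{itemize}
\item {\bf Market Clearing:} All goods are sold and all money is spent.
\item {\bf Optimal Goods:} If $x_{ij}>0$, then $j$ maximizes $u_{ij}/p_j$.
\end{itemize}

A buyer whose utilities are private can move the prices by misreporting them. Adsul, Babu, Garg, Mehta and Sohoni \cite{adsul} introduced the resulting \emph{Fisher market game}. Their main theorem lists three properties of every Nash equilibrium strategy profile (NESP). The profile is \emph{conflict-free}, meaning that one equilibrium allocation is best for all buyers at once. Every good is optimal for at least two buyers according to their reports. Finally, every buyer receives some good that is optimal according to her true utilities. They observed that these properties are not sufficient. The next example shows that a profitable deviation may even lie far from the current profile.

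\begin{example}\label{eg1}
Take three buyers with money $\langle\frac58,\frac18,\frac14\rangle$ and two goods, with $\bs u_1=\langle2,1\rangle$ and $\bs u_2=\bs u_3=\langle1,1\rangle$. Let the reports be $\langle1,1\rangle$, $\langle3,2\rangle$ and $\langle1,2\rangle$. The prices are $\langle\frac12,\frac12\rangle$. Buyer 2 buys only good 1, buyer 3 buys only good 2, and buyer 1 gets $\langle\frac34,\frac12\rangle$, which is worth $2$ to her. All three properties hold. We will see that buyer 1 cannot gain as long as the optimal goods of the others stay the same. However, the report $\langle8,5\rangle$ drives buyer 2 over to good 2 and gives buyer 1 the bundle $\langle1,\frac1{40}\rangle$, which is worth more than $2$.
\end{example}

Which deviations, then, have to be ruled out? Can this be done efficiently? Does the set of NESPs have a simple shape, as it does for two buyers? The characterization of all NESPs is posed as an open problem in \cite{adsul}, where it is described as difficult already for three buyers.

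\medskip\noindent{\bf Related work.}
The closest work is \cite{adsul}. Besides the necessary conditions, it proves that a symmetric profile is a NESP iff it is conflict-free. For two buyers it shows that the NESPs form a union of at most $2n$ convex sets and that their payoffs form a piecewise linear curve. Later papers bound the gain from misreporting \cite{ratio,bei}, and study existence and welfare of equilibria \cite{aaai,bgm,cole}. We know of no earlier characterization that covers asymmetric profiles with three or more buyers.

Several of our tools come from elsewhere. Viewing a manipulator as a monopolist who faces the demand of the others goes back to Hurwicz \cite{hurwicz}. Square-root spending rules like the one in Table \ref{proc} are known for the trading post game \cite{ssg,flz}. Enumerating demand graphs when there are few buyers or few goods was used to compute market equilibria by Devanur and Kannan \cite{dk} and by Br\^anzei and Sandomirskiy \cite{chores}. We count these graphs with a theorem of Develin and Sturmfels \cite{ds}.

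\medskip\noindent{\bf Our contributions.}
We consider pure strategies and, as in the main theorem of \cite{adsul}, positive utilities and reports. Section \ref{FMG} sets up the game. In Section \ref{gen} we define when a price vector is \emph{balanced} for a buyer, and prove the following for all $m\ge2$ and $n$.
\begin{itemize}
\item Given the reports of the others, a buyer has at most $D(m-2,n-1)$ balanced price vectors, where
\[
D(x,y)=\sum_{d=0}^{\min(x,y)}\frac{(x+y-d)!}{(x-d)!\,(y-d)!\,d!}.
\]
\item A profile is a NESP iff its outcome is balanced for every buyer and no buyer does better at another of her balanced price vectors (Theorem \ref{main}).
\item This can be decided in time $N^{O(\min(m,n))}$ on rational inputs of length $N$. Under the Exponential Time Hypothesis (ETH), linear growth of the exponent is unavoidable, both in $m$ and in $n$ (Theorems \ref{alg} and \ref{eth}).
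\end{itemize}
Section \ref{three} treats markets with three buyers.
\begin{itemize}
\item Each buyer has to examine at most $n+1$ price vectors.
\item The set of NESPs, and likewise the set of NESP payoffs, may fail to be a union of fewer than $2^{\Omega(n)}$ convex sets. Recognizing NESP payoffs is NP-hard (Theorem \ref{shape}).
\end{itemize}
Section \ref{con} lists some remaining questions.

\section{The Fisher Market Game}\label{FMG}
We follow the model of \cite{adsul}. Let $m\ge2$, let all $m_i$ and $u_{ij}$ be positive, and scale the money so that $\sum_im_i=1$. A strategy of buyer $i$ is a positive vector $\bs s_i$, whose scale does not matter. A profile $S=(\bs s_1,\dots,\bs s_m)$ defines a market with equilibrium prices $\bs p(S)$ and a set $\mathbb X(S)$ of equilibrium allocations. The \emph{solution graph} $G(S)$ joins buyer $i$ to the goods that maximize $s_{ij}/p_j(S)$.

We use three standard facts \cite{eg,dev,agt}. Equilibrium prices exist and are unique, for any positive supplies. For rational data they are rational and computable in polynomial time. The equilibrium allocations are exactly the allocations that maximize the Eisenberg--Gale objective $\sum_im_i\log(\bs s_i\cdot\bs x_i)$.

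\begin{definition}
Let $w_i(S)=\max_{X\in\mathbb X(S)}\bs u_i\cdot\bs x_i$. An allocation $X\in\mathbb X(S)$ is {\bf\em conflict-free} if $\bs u_i\cdot\bs x_i=w_i(S)$ for all $i$, and $S$ is conflict-free if it has such an allocation.
\end{definition}

The payoff is $\mathcal P_i(S)=\bs u_i\cdot\bs x_i$, where $X\in\mathbb X(S)$ is selected to maximize $\prod_i\bs u_i\cdot\bs x_i$. We use only that a conflict-free allocation is selected whenever one exists. A profile is a NESP if no buyer can raise her payoff by changing her own strategy.

Fix a buyer $a$ and the reports $S_{-a}$ of the other buyers, whom we call her \emph{rivals}. For $\bs p>0$, let $H_a(\bs p)$ be the bipartite graph on the rivals and the goods that joins rival $i$ to the goods maximizing $s_{ij}/p_j$. Thus $H_a(\bs p(S))$ is $G(S)$ with $a$ deleted. For a set $C$ of vertices, $p(C)$ is the total price of the goods in $C$.

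\begin{definition}
Let $\bs p>0$ with $\sum_jp_j=1$, and let $X$ allocate all the goods. The pair $(\bs p,X)$ is {\bf\em feasible} for $a$ if every rival $i$ spends exactly $m_i$, and only along edges of $H_a(\bs p)$. Its {\bf\em value} is $\bs u_a\cdot\bs x_a$. The largest value of a feasible pair is denoted by $V_a$.
\end{definition}

In a feasible pair $\bs p\cdot\bs x_a=m_a$. Also $m_is_{ij}/p_j\le\bs s_i\cdot\bs x_i\le\sum_ls_{il}$ for every rival $i$, so the prices are bounded away from zero. Hence the feasible pairs form a compact set and $V_a$ is attained.

\section{Nash Equilibria: A Complete Characterization}\label{gen}
We first show that $V_a$ is what buyer $a$ can approach by deviating. We then identify finitely many price vectors, one of which attains $V_a$.

\subsection{Conflict Removal in One Step}
Buyer $a$ can impose the prices of any feasible pair by reporting them, but the selected allocation may then be bad for her. Adsul et al. resolve such ties by an iterative perturbation of her report. A single perturbation is enough.

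\begin{lemma}\label{sup}
$\sup_{\bs s}\mathcal P_a(\bs s,S_{-a})=V_a$. Hence $S$ is a NESP iff $\mathcal P_a(S)=V_a$ for all $a$.
\end{lemma}
\begin{proof}
Every report leads to a feasible pair, so the supremum is at most $V_a$. Let $(\bs p,X)$ attain $V_a$. It is a market equilibrium of the profile $(\bs p,S_{-a})$, so $X$ maximizes the Eisenberg--Gale objective $F$ of that profile. Let $X^\varepsilon$ be the allocation selected when $a$ reports $\bs p+\varepsilon\bs u_a$. It maximizes
\[
F(Y)+m_a\log\Big(1+\varepsilon\,\frac{\bs u_a\cdot\bs y_a}{\bs p\cdot\bs y_a}\Big).
\]
Since $F(X^\varepsilon)\le F(X)$, we get $\bs u_a\cdot\bs x^\varepsilon_a/\bs p\cdot\bs x_a^\varepsilon\ge V_a/m_a$. The added term is $O(\varepsilon)$ uniformly in $Y$. So as $\varepsilon\to0$, every limit point of $X^\varepsilon$ maximizes $F$ and is an equilibrium allocation at prices $\bs p$. Therefore $\bs p\cdot\bs x_a^\varepsilon\to m_a$, and the payoff of $a$ tends to $V_a$. \qed
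\end{proof}

\subsection{Balanced Prices}
\begin{definition}\label{bal}
A pair $(\bs p,X)$ that is feasible for $a$ is {\bf\em balanced} for $a$ if there are positive numbers $\pi_i$ for the rivals, $\gamma_j$ for the goods, and $\lambda$, such that
\begin{itemize}
\item[]{\rm(B1)} $\gamma_j\ge u_{aj}/p_j$ for every good $j$, with equality if $x_{aj}>0$;
\item[]{\rm(B2)} $\gamma_j\ge\pi_i$ for every edge $(i,j)$ of $H_a(\bs p)$, with equality if $x_{ij}>0$;
\item[]{\rm(B3)} $\sum_{i\in C}m_i\pi_i=\lambda\,p(C)$ for every connected component $C$ of $H_a(\bs p)$.
\end{itemize}
In this case we also call $\bs p$ a balanced price vector of $a$.
\end{definition}

Here $\pi_i$ measures what one unit of rival $i$'s money takes away from $a$. Condition (B3) says that $a$ does not profit from making one component slightly dearer and another slightly cheaper. For instance, if a component contains a single good $j$ and $a$ buys some of it, then (B3) reads $(1-x_{aj})u_{aj}/p_j=\lambda$.

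Let $H=H_a(\bs p)$ have no isolated good, and let $C$ be a component of $H$. The relative prices $r_j=p_j/p(C)$, $j\in C$, are determined by the edges of $H$. Let $f_C(t)$ be the most that $a$ can derive from the goods of $C$ when they are priced at $tr_j$ and the rivals in $C$ spend their money along $H$. That is, $f_C(t)$ is the maximum of $\sum_{j\in C}u_{aj}x_{aj}$ subject to
\[
x_{aj}+\sum_{i:(i,j)\in H}x_{ij}=1\ \ (j\in C),\qquad\sum_{j:(i,j)\in H}r_jx_{ij}=\frac{m_i}t\ \ (i\in C),\qquad x\ge0.
\]
This linear program is feasible on a half-line $t\ge t^0_C>0$. There, by duality,
\begin{equation}\label{dual}
f_C(t)=\min\Big\{\sum_{j\in C}r_j\Gamma_j-\frac1t\sum_{i\in C}m_i\Pi_i\ \Big|\ \Gamma_j\ge\frac{u_{aj}}{r_j},\ \ \Gamma_j\ge\Pi_i\text{ for }(i,j)\in H\Big\}.
\end{equation}
So $f_C$ consists of finitely many pieces of the form $B-A/t$. Let
\[
I_C(t)=[f_C'(t+),f_C'(t-)],
\]
where the interval is unbounded above if $t=t_C^0$. By the sensitivity theorem of linear programming, applied to the parameter $1/t$, the interval $I_C(t)$ is the set of values of $t^{-2}\sum_{i\in C}m_i\Pi_i$ over the optimal solutions of (\ref{dual}).

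\begin{lemma}\label{opt}
A feasible pair $(\bs p,X)$ is balanced iff $H_a(\bs p)$ has no isolated good, the value of the pair is $\sum_Cf_C(p(C))$, and the intervals $I_C(p(C))$ have a common point. Every feasible pair of value $V_a$ is balanced.
\end{lemma}
\begin{proof}
An isolated good is a component that violates (B3). If there is none, put $t=p(C)$, $\Gamma_j=t\gamma_j$ and $\Pi_i=t\pi_i$ on each component $C$. Then (B1) and (B2) are dual feasibility and complementary slackness for (\ref{dual}), and (B3) says that $\lambda=t^{-2}\sum_{i\in C}m_i\Pi_i$. Positivity of the multipliers follows from (B1)--(B3), because every rival buys something. This proves the first statement.

Now let $(\bs p,X)$ have value $V_a$. If some good is isolated, lower its price slightly, so that the graph is unchanged and the prices sum to $\sigma<1$. Divide all prices by $\sigma$, multiply the bundles of the rivals by $\sigma$, and give the rest to $a$. This is a feasible pair of larger value, a contradiction. So no good is isolated, and optimality gives $V_a=\sum_Cf_C(p(C))$.

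If the intervals have no common point, then $f_C'(p(C)+)>f_{C'}'(p(C')-)$ for two components $C\ne C'$. In particular $p(C')>t^0_{C'}$. Scale the prices within $C$ and $C'$ so that $p(C)$ rises by $\varepsilon$ and $p(C')$ falls by $\varepsilon$. For small $\varepsilon$ the graph is unchanged and the sum of the $f_C$ increases, again a contradiction. \qed
\end{proof}

\begin{lemma}\label{count}
Let $(\bs p,X)$ be balanced for $a$. Its value is $W_a(\bs p)=\sum_j\gamma_jp_j-\lambda$. Every feasible pair $(\bs p',X')$ with $H_a(\bs p')=H_a(\bs p)$ has value at most $W_a(\bs p)$, and strictly less if $\bs p'\ne\bs p$. Buyer $a$ has at most $D(m-2,n-1)$ balanced price vectors.
\end{lemma}
\begin{proof}
On each component $C$ we have $\bs p'=\rho_C\,\bs p$ for some $\rho_C>0$. By (B1)--(B3),
\begin{align*}
\bs u_a\cdot\bs x_a'&\le\sum_j\gamma_jp_j\Big(1-\sum_{i\ne a}x'_{ij}\Big)\\
&\le\sum_j\gamma_jp_j-\sum_C\sum_{i\in C}\frac{\pi_im_i}{\rho_C}
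=\sum_j\gamma_jp_j-\lambda\sum_C\frac{p(C)}{\rho_C},
\end{align*}
with equality for $(\bs p,X)$ itself. Since $\sum_Cp(C)=\sum_Cp(C)\rho_C=1$, Jensen's inequality gives $\sum_Cp(C)/\rho_C\ge1$, with equality only if all $\rho_C=1$. This proves the first two claims. In particular $W_a(\bs p)$ depends only on $\bs p$, and distinct balanced price vectors have distinct graphs.

It remains to count the graphs $H_a(\bs p)$ without isolated goods. They are the types of the bounded cells of the tropical complex generated by the $m-1$ points $(-\log s_{ij})_{j\in\mathcal G}$, $i\ne a$. Develin and Sturmfels \cite[Corollary 12 and Section 4]{ds} show that these cells correspond bijectively to the interior faces of a regular subdivision of the product of simplices $\Delta_{m-2}\times\Delta_{n-1}$. They also show that when the subdivision is a triangulation, the number of $d$-dimensional bounded cells is
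\[
\frac{(m+n-3-d)!}{(m-2-d)!\,(n-1-d)!\,d!}.
\]
Every regular subdivision can be refined to a regular triangulation, and refining does not decrease the number of interior faces. Summing over $d$ gives the bound. \qed
\end{proof}

\begin{theorem}\label{main}
Let $m\ge2$, and let utilities and reports be positive. A profile $S$ is a NESP iff
\begin{itemize}
\item[(i)] there is $X\in\mathbb X(S)$ such that $(\bs p(S),X)$ is balanced for every buyer, and
\item[(ii)] for every buyer $a$, we have $W_a(\bs p)\le W_a(\bs p(S))$ for each of her other balanced price vectors $\bs p$, of which there are fewer than $D(m-2,n-1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $S$ be a NESP and let $X$ be the selected allocation. By Lemma \ref{sup}, $(\bs p(S),X)$ has value $V_a$ for every $a$. Lemma \ref{opt} gives (i), and (ii) follows from the definition of $V_a$ and Lemma \ref{count}.

Conversely, by (i) and Lemma \ref{count}, no allocation in $\mathbb X(S)$ gives any buyer more than $X$ does. So $X$ is conflict-free and $\mathcal P_a(S)=W_a(\bs p(S))$ for all $a$. By Lemma \ref{opt}, $V_a$ is attained at a balanced price vector, so (ii) gives $\mathcal P_a(S)=V_a$. Lemma \ref{sup} completes the proof. \qed
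\end{proof}

Condition (i) contains the first two conditions of \cite{adsul}. It implies conflict-freeness, as the proof shows. It also implies that deleting a buyer from $G(S)$ never isolates a good, so every good has degree at least two.

The sufficiency results of \cite{adsul} are cases in which (ii) is empty. If $m=2$ or $S$ is symmetric, then the only graph $H_a(\bs p)$ without isolated goods is the complete one, and (i) says that $S$ is symmetric and conflict-free. In general (ii) cannot be dropped.

\begin{example}\label{eg2}
The profile of Example \ref{eg1} satisfies (i). For buyer 1 take $\gamma_1=\pi_2=4$, $\gamma_2=\pi_3=2$ and $\lambda=1$. For buyers 2 and 3 the graph of the rivals is connected, and all $\gamma_j$ and $\pi_i$ may be set to $2$. Buyer 1 has two more balanced price vectors, $\langle\frac13,\frac23\rangle$ and $\langle\frac35,\frac25\rangle$, of values $\frac{15}8$ and $\frac{33}{16}$. The second violates (ii).
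\end{example}

\subsection{Recognizing NESPs}
The procedure in Table \ref{proc} lists the balanced price vectors of a buyer in closed form. The point $t_C^0$ counts as a breakpoint of $f_C$.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|}\hline
{\bf BalancedPrices}$(S,a)$\\
\quad{\bf for} each graph $H$ of the form $H_a(\bs p)$ with no isolated good {\bf do}\\
\qquad compute $(r_j)_{j\in C}$ and the pieces of $f_C$ for every component $C$;\\
\qquad{\bf for} each choice of a breakpoint or a piece $B_C-A_C/t$ for every $C$ {\bf do}\\
\qquad\quad $t_C\leftarrow$ the breakpoint, where one was chosen;\quad $\tau\leftarrow$ the sum of these;\\
\qquad\quad $\mathcal F\leftarrow$ the set of the other components;\\
\qquad\quad $t_C\leftarrow(1-\tau)\sqrt{A_C}\big/\sum_{C'\in\mathcal F}\sqrt{A_{C'}}$ for $C\in\mathcal F$;\\
\qquad\quad $p_j\leftarrow t_Cr_j$ for all $C$ and $j\in C$;\\
\qquad\quad{\bf if} $\sum_Ct_C=1$, $t_C$ lies in its piece for all $C\in\mathcal F$, $H_a(\bs p)=H$\\
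\qquad\qquad and $\bigcap_CI_C(t_C)\ne\emptyset$ {\bf then} output $\bs p$ and $W_a(\bs p)=\sum_Cf_C(t_C)$;\\ \hline
\end{tabular}
\medskip
\caption{Listing the balanced price vectors}\label{proc}
\end{table}

\begin{theorem}\label{alg}
Given a market and a profile with positive rational data of total length $N$, one can decide exactly whether the profile is a NESP in time $N^{O(\min(m,n))}$.
\end{theorem}
\begin{proof}
Compute $\bs p(S)$. By linear programming, compute the numbers $w_a(S)$ and test whether $S$ is conflict-free. If it is not, reject. Otherwise $\mathcal P_a(S)=w_a(S)$, and by Lemmas \ref{sup} and \ref{opt} it suffices to compare this number with the values output by BalancedPrices$(S,a)$. The procedure is analyzed in Appendix \ref{expl}. \qed
\end{proof}

The lower bounds need one more lemma. It is known that every buyer gets at least her proportional share at a NESP \cite{bgm}. We determine when she can get no more. Let $\bs p^{-a}$ be the equilibrium prices of the market that consists of the rivals of $a$ and $1-m_a$ units of each good. These prices sum to $1$.

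\begin{lemma}\label{share}
Let $\sum_ju_{aj}=1$. If $\bs u_a\ne\bs p^{-a}$, then $V_a>m_a$. If $\bs u_a=\bs p^{-a}$, then $V_a=m_a$, and every feasible pair of this value has prices $\bs u_a$.
\end{lemma}
\begin{proof}
The first part follows by perturbing the supply left to the rivals, and the second from the Cauchy--Schwarz inequality. See Appendix \ref{proofs}. \qed
\end{proof}

\begin{theorem}\label{eth}
Assume ETH. The problem in Theorem \ref{alg} cannot be solved in time $g(m)N^{o(m)}$, nor in time $g(n)N^{o(n)}$, for any computable function $g$.
\end{theorem}
\begin{proof}
We encode the search for a $k$-clique in two profiles, one with $k+1$ goods and one with $k+2$ buyers. Each of them fails to be a NESP exactly when the clique exists. The construction and its analysis are in Appendix \ref{proofs}. \qed
\end{proof}

\section{The Three-Buyer Markets}\label{three}
With three buyers, the test in Theorem \ref{main} becomes very short. The set of profiles that pass it is nevertheless much more complicated than for two buyers.

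\subsection{Explicit Characterization of NESPs}
For a rival $i$ put $\beta_i=\min_jp_j/s_{ij}$. Then $(i,j)$ is an edge of $H_a(\bs p)$ iff $p_j=\beta_is_{ij}$. So there is no isolated good iff
\begin{equation}\label{beta}
p_j=\max_{i\ne a}\beta_is_{ij}\quad\text{for all }j\in\mathcal G.
\end{equation}

\begin{proposition}
Let $m=3$, and let $h$ and $i$ be the rivals of $a$. Apart from at most one further vector, the balanced price vectors of $a$ are those among
\[
\bs p^l\ \propto\ \Big(\max\Big\{\frac{s_{hj}}{s_{hl}},\frac{s_{ij}}{s_{il}}\Big\}\Big)_{j\in\mathcal G},\qquad l\in\mathcal G,
\]
that occur in a feasible pair. In particular there are at most $n+1$ of them.
\end{proposition}
\begin{proof}
By (\ref{beta}), $H_a(\bs p)$ is connected iff $\bs p=\bs p^l$ for some good $l$, which the two rivals then share. By Lemma \ref{opt}, such a vector is balanced whenever it occurs in a feasible pair.

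Suppose that $(\bs p,X)$ and $(\bs p',X')$ are balanced, that $\bs p\ne\bs p'$, and that both graphs are disconnected. Both price vectors sum to $1$, so by (\ref{beta}) we may assume $\beta_h<\beta'_h$ and $\beta_i>\beta'_i$. The neighborhoods $J$ and $J'$ of $h$ then satisfy $J\subseteq J'$ and $p(J)<p'(J')$.

We claim that $\pi_h'\beta_h'\le\pi_h\beta_h$. Suppose not. If $x_{hj}>0$, then $u_{aj}/s_{hj}\le\pi_h\beta_h$ by (B1) and (B2). So $u_{aj}/p'_j<\pi'_h\le\gamma'_j$, which gives $x'_{aj}=0$ and $x'_{hj}=1$. Hence $m_h/\beta_h'=\bs s_h\cdot\bs x'_h\ge\bs s_h\cdot\bs x_h=m_h/\beta_h$, a contradiction.

It follows that $\pi_h'<\pi_h$, and so $\lambda'=m_h\pi_h'/p'(J')<m_h\pi_h/p(J)=\lambda$. The same argument for rival $i$ gives $\lambda<\lambda'$, which is impossible. \qed
\end{proof}

\subsection{The Payoff Set}
Let $\bs v>0$ satisfy $v_1=\frac12$ and $\sum_jv_j=1$. The market $\mathcal M(\bs v)$ has three buyers with money $\langle\frac14,\frac12,\frac14\rangle$. Their utilities all equal $\bs v$, except that $u_{21}=1$. For a set $A$ of goods containing good 1, let $S_A$ be the profile in which $\bs s_2=\bs s_3=\bs v$, while $s_{1j}=v_j$ for $j\in A$ and $s_{1j}=v_j/2$ otherwise.

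\begin{lemma}\label{subset}
Let $\frac23\le\alpha<\frac34$. Then $(\frac14,\frac14+\alpha,\frac14)$ is a NESP payoff of $\mathcal M(\bs v)$ iff $\alpha=v(A)$ for some set $A$ containing good 1. For every such set, $S_A$ is a NESP.
\end{lemma}
\begin{proof}
($\Rightarrow$) Let $S$ be a NESP with this payoff. Then $V_1=m_1$, so $\bs p(S)=\bs v$ by Lemma \ref{share}. At these prices the payoff of buyer 2 is $\frac12$ plus her spending on good 1. So she spends $\alpha-\frac14<\frac12$ on that good.

The outcome is balanced for buyer 2, and we use its multipliers. Some rival $h$ buys part of good 1, so $\pi_h=\gamma_1\ge2$. Buyer 2 buys some good $j\ne1$, so $\gamma_j=1$. This good is not isolated, so it is adjacent to the other rival $i$, and $\pi_i\le1$. Let $A$ be the neighborhood of $h$. Every good $l\in A$ has $\gamma_l\ge2$. Hence $i$ buys nothing in $A$, and buyer 2 buys nothing in $A\setminus\{1\}$. Thus $v(A)=\frac14+(\alpha-\frac14)=\alpha$.

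($\Leftarrow$) Consider $S_A$ at prices $\bs v$. Let buyer 1 take all of $A\setminus\{1\}$, which costs less than $\frac14$, and spend the rest of her money on good 1. Let buyer 3 spend outside $A$, and let buyer 2 take what remains. This is a market equilibrium with the stated payoffs. We show that it gives $V_a$ to every buyer $a$. It is then conflict-free, and $S_A$ is a NESP by Lemma \ref{sup}.

Clearly $\bs p^{-1}=\bs v$. Also $\bs p^{-3}=\bs v$, because $\frac34\alpha\ge\frac14$ lets buyer 1 spend inside $A$. So $V_1=V_3=\frac14$ by Lemma \ref{share}.

Take a pair that is feasible for buyer 2 and has no isolated good. By (\ref{beta}), $1\le\beta_1/\beta_3\le2$. The prices are proportional to $\bs v$ on $A$, with total $t\ge\alpha$, and also outside $A$, with total $1-t$. If $\beta_1/\beta_3=2$, then buyer 3 must spend outside $A$, where the total price is $\frac{1-\alpha}{1+\alpha}<\frac14$. This is impossible, so $\beta_1/\beta_3<2$ and buyer 1 spends inside $A$. Now $\bs v\cdot\bs x_1=\frac\alpha{4t}$, $\bs v\cdot\bs x_3=\frac{1-\alpha}{4(1-t)}$ and $v_1x_{21}\le\alpha-\frac\alpha{4t}$. So the value $\bs v\cdot\bs x_2+v_1x_{21}$ is at most
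\begin{equation}\label{phi}
\varphi_\alpha(t)=1+\alpha-\frac\alpha{2t}-\frac{1-\alpha}{4(1-t)}.
\end{equation}
This function is concave, and $\varphi'_\alpha(\alpha)=\frac1{2\alpha}-\frac1{4(1-\alpha)}$ is nonpositive exactly when $\alpha\ge\frac23$. Hence $V_2=\varphi_\alpha(\alpha)=\frac14+\alpha$. \qed
\end{proof}

\begin{theorem}\label{shape}
For three-buyer markets with positive utilities and reports:
\begin{itemize}
\item[(i)] It is NP-hard to decide whether a given rational tuple is a NESP payoff.
\item[(ii)] There are markets with $n$ goods, for infinitely many $n$, whose set of NESP payoffs is not a union of fewer than $2^{\Omega(n)}$ convex sets.
\item[(iii)] The same holds for the set of NESPs, whether or not reports are normalized to sum to $1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We reduce from {\sc Partition} \cite{karp}. Let $c_1,\dots,c_r$ be positive integers with sum $2B$. Give the goods other than good 1 the weights $c_1,\dots,c_r,\frac12$, each divided by $4B+1$. Let $\alpha=\frac12+\frac B{4B+1}$, which lies in $[\frac23,\frac34)$. By Lemma \ref{subset}, $(\frac14,\frac14+\alpha,\frac14)$ is a NESP payoff iff some of the $c_j$ sum to $B$.

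(ii) Let $v_j=2^{j-2}/(2^n-2)$ for $j\ge2$. By Lemma \ref{subset}, the segment $\{(\frac14,\frac14+\alpha,\frac14)\mid\frac23\le\alpha<\frac34\}$ contains finitely many NESP payoffs, and at least $\lfloor(2^n-2)/12\rfloor$ of them. A convex set of NESP payoffs contains at most one of these.

(iii) Let $n=3r+1$ and $v_j=\frac1{6r}$ for $j\ge2$. There are $\binom{3r}r$ sets $A\ni1$ with $v(A)=\frac23$, and each gives a NESP $S_A$. The report of buyer 1 always sums to $\frac56$, so normalization does not affect midpoints of these profiles. It suffices to show that the midpoint of $S_A$ and $S_{A'}$ is not a NESP when $A\ne A'$.

Let $J=A\cap A'$ and $\alpha=v(J)\in[\frac12,\frac23)$. At the midpoint, $s_{1j}=v_j$ on $J$ and $s_{1j}\le\frac34v_j$ elsewhere. The prices are $\bs v$ and buyer 1 spends inside $J$, so buyer 2 gets at most $\varphi_\alpha(\alpha)$. Scale the prices on $J$ to a total $t$ slightly above $\alpha$, and the other prices to the total $1-t$. Let buyer 1 take all of $J\setminus\{1\}$ and part of good 1, and let buyer 3 spend outside $J$. This pair is feasible for buyer 2 and attains the bound (\ref{phi}). Since $\varphi'_\alpha(\alpha)>0$, its value exceeds $\varphi_\alpha(\alpha)$. \qed
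\end{proof}

\section{Conclusion}\label{con}
With positive utilities and reports, the pure Nash equilibria of the linear Fisher market game are determined by a balance condition and finitely many comparisons. The number of comparisons is polynomial when there are few buyers or few goods. Under ETH, the exponent in the time needed to recognize a NESP is optimal up to a constant factor. The simple shape of the two-buyer equilibrium set is lost as soon as a third buyer enters.

We have not treated zero utilities, mixed strategies or nonlinear utility functions. The exact complexity of recognizing NESP payoffs also remains open. For three buyers we do not know whether that problem is in NP.

\appendix
\section{Explanation of the Procedure}\label{expl}
Let $d=\min(m,n)$.

\medskip\noindent{\bf Correctness.}
Every output is balanced by Lemma \ref{opt}. Conversely, let $\bs p$ be balanced and let $t_C=p(C)$. Either $t_C$ is a breakpoint of $f_C$, or it is interior to a piece $B_C-A_C/t$ and $A_C/t_C^2=\lambda$. The totals of the second kind are thus proportional to $\sqrt{A_C}$, and they sum to $1-\tau$. So $\bs p$ is output.

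\medskip\noindent{\bf Listing the graphs.}
The graph $H_a(\bs p)$ is determined by the signs of the linear forms $s_{ij}p_l-s_{il}p_j$, which have $n$ variables. If it has no isolated good, then by (\ref{beta}) it is also determined by the signs of the forms $\beta_is_{ij}-\beta_hs_{hj}$, which have $m-1$ variables. Take the family with fewer variables. Its hyperplanes cut the positive orthant into $N^{O(d)}$ faces. These can be listed, with a rational point in each, by inserting the hyperplanes one at a time and using linear programming. Each point gives prices, directly or through (\ref{beta}), and all the required graphs occur among the graphs of these prices.

\medskip\noindent{\bf Computing the pieces.}
Let $d_C$ be the smaller of the number of rivals and the number of goods in $C$. The polyhedron in (\ref{dual}) contains no line, so the minimum is attained at a vertex. At a vertex, every variable is linked by tight constraints to a tight constraint $\Gamma_j=u_{aj}/r_j$. So every coordinate is one of the at most $n$ positive numbers $u_{aj}/r_j$. Moreover, at a vertex
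\[
\Pi_i=\min_{j:(i,j)\in H}\Gamma_j\qquad\text{and}\qquad\Gamma_j=\max\Big\{\frac{u_{aj}}{r_j},\ \max_{i:(i,j)\in H}\Pi_i\Big\},
\]
so each of $\Pi$ and $\Gamma$ determines the other. We can therefore list at most $n^{d_C}$ feasible points that include all the vertices. Their lower envelope is $f_C$, and $t^0_C$ is found by one linear program. Since $\sum_Cd_C\le d$, the inner loop runs at most $\prod_C2n^{d_C}\le(2n)^d$ times.

\medskip\noindent{\bf Exact arithmetic.}
Each test, including the comparison with $w_a(S)$, asks for the sign of a polynomial of bounded degree in at most $d$ square roots of rationals. All coefficients have polynomial length. After clearing denominators, the number in question is an algebraic integer of degree at most $2^d$ whose conjugates have absolute value at most $2^{{\rm poly}(N)}$. If it is nonzero, then its norm is a nonzero integer, so its absolute value is at least $2^{-2^d{\rm poly}(N)}$. Hence $2^d{\rm poly}(N)$ bits of precision decide the sign, and the total time is $N^{O(d)}$.

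\section{Proofs}\label{proofs}
\noindent{\bf Proof of Lemma \ref{share}}

\medskip\noindent
Write $\bs p^0=\bs p^{-a}$. Suppose first that $\bs u_a\ne\bs p^0$. Both vectors sum to $1$, so they are linearly independent, and there is $\bs z$ with $\bs p^0\cdot\bs z>0>\bs u_a\cdot\bs z$. For small $\varepsilon>0$, the supply $\bs q=(1-m_a)\bs 1+\varepsilon\bs z$ lies in $(0,1)^n$. Let $\bs p$ be the equilibrium prices of the rivals for this supply, and let $\sigma=\sum_jp_j$.

As $\varepsilon\to0$, these prices stay bounded and bounded away from zero. Every limit point is an equilibrium price vector for the supply $(1-m_a)\bs1$, so $\bs p\to\bs p^0$. From $1-m_a=\bs p\cdot\bs q=(1-m_a)\sigma+\varepsilon\,\bs p\cdot\bs z$ we get $\sigma<1$ for small $\varepsilon$. Dividing the prices by $\sigma$ and multiplying the bundles of the rivals by $\sigma$ gives a feasible pair of value $1-\sigma\,\bs u_a\cdot\bs q>m_a$.

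Now let $\bs u_a=\bs p^0$, and let $Y$ be an equilibrium allocation of the market that defines $\bs p^0$. Giving $m_a\bs1$ to $a$ extends it to a feasible pair of value $m_a$. Let $(\bs p,X)$ be any feasible pair, and put $\alpha_i(\bs p)=\max_js_{ij}/p_j$. For a rival $i$,
\[
m_i\alpha_i(\bs p)=\bs s_i\cdot\bs x_i\le\alpha_i(\bs p^0)\,\bs p^0\cdot\bs x_i,
\]
and $\alpha_i(\bs p)/\alpha_i(\bs p^0)\ge p^0_j/p_j$ whenever $y_{ij}>0$. Since $m_i=\sum_jp_j^0y_{ij}$, we obtain
\[
\sum_{i\ne a}\bs p^0\cdot\bs x_i\ \ge\ \sum_{i\ne a}\sum_jy_{ij}\frac{(p^0_j)^2}{p_j}\ =\ (1-m_a)\sum_j\frac{(p_j^0)^2}{p_j}\ \ge\ 1-m_a.
\]
The last step is the Cauchy--Schwarz inequality, and it is strict unless $\bs p=\bs p^0$. Hence $\bs u_a\cdot\bs x_a\le m_a$, strictly unless $\bs p=\bs p^0$. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{eth}}

\medskip\noindent
An instance of {\sc Multicolored Clique} is a graph on $\{1,\dots,\nu\}$ whose vertices are split into nonempty consecutive intervals $U_1,\dots,U_k$, where $k\ge2$. The question is whether some clique has a vertex in every $U_j$. Under ETH this cannot be decided in time $g(k)\nu^{o(k)}$ for any computable $g$ (see \cite{chkx} and \cite[Chapter 14]{cygan}). We build two instances of size polynomial in $\nu$.

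\medskip\noindent{\bf Switches.}
We use the standard device of labels with distinct differences. Put $\ell(v)=2\nu^2v+v^2$. For $0\le v<w\le\nu$, the number $\ell(w)-\ell(v)$ determines $w-v$ and $w^2-v^2$, and hence $v$ and $w$. Define
\begin{align*}
T_{0j}&=\{\ell(w)\mid w\in U_j\}&&(1\le j\le k),\\
T_{lj}&=\{\ell(w)-\ell(v)\mid v\in U_l\text{ and }w\in U_j\text{ are adjacent}\}&&(1\le l<j\le k).
\end{align*}
These are pairwise disjoint sets of positive integers. A \emph{switch} is a triple $e=(l,j,\tau)$ with $\tau\in T_{lj}$. In a sum over switches, $l$ and $j$ always refer to the entries of $e$. The weight of $e$ is $\omega_e=\tau^2-\tau_-^2$, where $\tau_-$ is the predecessor of $\tau$ in $T_{lj}\cup\{0\}$. We add $\frac1{20}$ to the weight of the single switch $(0,1,\min T_{01})$. Let
\[
K=k+1,\qquad c_j=4(j+1),\qquad b_e=\frac{\varepsilon^2\omega_e}{K(c_j-c_l)},\qquad\theta_e=1+\varepsilon\tau.
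\]
Below, $O(\cdot)$ hides factors bounded by a fixed polynomial in $\nu$, independent of $\varepsilon$. We take $\varepsilon=\nu^{-\kappa}$ for a sufficiently large integer constant $\kappa$.

\medskip\noindent{\bf The two markets.}
Both markets have a buyer $a$, \emph{main goods} $0,\dots,k$ and \emph{main buyers} $0,\dots,k$. Main buyer $j$ reports $1$ for main good $j$, and $u_{aj}=c_j$.
\begin{itemize}
\item Market I has a \emph{small buyer} for each switch $e$. She has money $b_e$, and reports $1$ for good $l$ and $\theta_e$ for good $j$. This market has $k+1$ goods.
\item Market II has a \emph{small good} for each switch $e$. Main buyer $l$ reports $b_e$ for it, and main buyer $j$ reports $b_e/\theta_e$. This market has $k+2$ buyers.
\end{itemize}
All other reports of the rivals of $a$ are $\varepsilon^4$, and so are the utilities of $a$ for small goods. Let $\bs p^*$ price every main good at $1$ and every small good $e$ at $b_e$. Buyer $a$ reports $\bs p^*$, and every rival has true utilities $\bs p^*$. This defines the profile $S$.

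The graph $H_a(\bs p^*)$ has components $C_0,\dots,C_k$, where $C_j$ contains main buyer $j$ and main good $j$. A small buyer $(l,j,\tau)$ lies in $C_j$, and a small good $(l,j,\tau)$ lies in $C_l$. Choose the money of main buyer $j$ so that the rivals in $C_j$ together have exactly $p^*(C_j)/c_j$. Her money is then $(1+\eta_j)/c_j$ with $\eta_j=O(\varepsilon^2)$. Buyer $a$ gets the amount that brings the total money to $M=p^*(\mathcal G)=K+O(\varepsilon^2)$. We keep this scale, so prices sum to $M$ instead of $1$.

\medskip\noindent{\bf Step 1: only $a$ can have a profitable deviation.}
At prices $\bs p^*$, let the rivals in $C_j$ spend all their money on main good $j$. They take at most half of it, and $a$ buys everything else. So $\bs p(S)=\bs p^*$. The same spending works if a rival $i$ is removed and all supplies are reduced to $1-m_i/M\ge\frac12$. By Lemma \ref{share}, rescaled, $V_i=m_i$. Every allocation in $\mathbb X(S)$ gives rival $i$ this payoff. Hence $S$ is conflict-free, and $a$ receives her best value at prices $\bs p^*$.

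Moreover, $\bs p^*$ is balanced for $a$. Let each main buyer take the small goods of her component, if any, and let the rivals spend their remaining money on main goods. Then (B1)--(B3) hold with $\lambda=1$ and with all multipliers $\pi,\gamma$ on $C_j$ equal to $c_j$.

Define the \emph{loss} of a feasible pair as $L=\sum_{i\ne a}\bs u_a\cdot\bs x_i$, and let $L^*$ be the least loss at $\bs p^*$. By Lemmas \ref{sup} and \ref{opt}, $S$ fails to be a NESP iff some feasible pair with no isolated good has $L<L^*$. From now on we consider only feasible pairs with no isolated good.

\medskip\noindent{\bf Step 2: a formula for the loss.}
Every rival reports $1$ for some good, so $\beta_i\le M$. The reports of main buyer $j$ sum to at most $2$, so $\beta_j\ge m_j/2\ge\frac1{16K}$. Hence main goods cost at least $\frac1{16K}$, and a small good $e$ costs at least $\frac{b_e}{16K}$. Both bounds exceed $M\varepsilon^4$, so no report of size $\varepsilon^4$ gives an edge. It follows that $\beta_j=p_j$ for every main buyer $j$, and that a small good $e$ costs $b_e\max\{p_l,p_j/\theta_e\}$.

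Say that $e$ is \emph{on} if $p_j/p_l\ge\theta_e$. In Market I, let $z_e$ be the fraction of her money that small buyer $e$ spends on good $l$. In Market II, let $z_e$ and $y_e\le1-z_e$ be the amounts of small good $e$ bought by main buyers $j$ and $l$, respectively. In both markets $z_e=0$ unless $e$ is on. The losses in the two markets are
\begin{align}
L&=\sum_{j=0}^k\frac{1+\eta_j}{p_j}+\sum_eb_e\Big((1-z_e)\frac{c_j}{p_j}+z_e\frac{c_l}{p_l}\Big),\label{L1}\\
L&=\sum_{j=0}^k\frac{1+\eta_j}{p_j}-\sum_eb_e\Big(y_ec_l+z_e\frac{c_j}{\theta_e}\Big)+O(\varepsilon^4).\label{L2}
\end{align}
In either case $L=\sum_{j=0}^k1/p_j+O(\varepsilon^2)$, and so $L^*=K+O(\varepsilon^2)$. The total price $\sigma$ of the main goods is $K+O(\varepsilon^2)$, and
\begin{equation}\label{id}
\sigma\sum_{j=0}^k\frac1{p_j}=K^2+\sum_{0\le l<j\le k}\frac{(p_j-p_l)^2}{p_lp_j}.
\end{equation}
Therefore $L\le L^*$ forces $p_j=1+O(\varepsilon)$ for all main goods.

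Consider any prices in this range, with total $M$ and with the small goods priced as above. A small good costs $b_e+O(\varepsilon^3)$, so $\sigma=K+O(\varepsilon^3)$. Write $p_j/p_l=1+\varepsilon d_{lj}$, where $d_{lj}=O(1)$. By (\ref{id}),
\[
\sum_{j=0}^k\frac1{p_j}=K+\frac{\varepsilon^2}K\sum_{l<j}d_{lj}^2+O(\varepsilon^3).
\]
In the other terms of (\ref{L1}) and (\ref{L2}), replacing the prices and the $\theta_e$ by $1$ causes an error of $O(\varepsilon^3)$. The resulting expressions are minimized by taking $z_e=1$ for all switches that are on, and $y_e=1-z_e$. This choice is feasible: the small goods cost $O(\varepsilon^2)$ in total, and the rivals spend at most $\frac12$ on each main good. Each switch that is on lowers the expression by $b_e(c_j-c_l)=\varepsilon^2\omega_e/K$.

Let $\tau_{lj}$ be the largest element of $T_{lj}$ that is at most $d_{lj}$, or $0$ if there is none. The weights telescope, so the least loss at $\bs p$ is
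\begin{equation}\label{Q}
L^*+\frac{\varepsilon^2}KQ+O(\varepsilon^3),\qquad\text{where}\quad Q=\sum_{l<j}(d_{lj}^2-\tau_{lj}^2)-\frac1{20}\,\bs1[\tau_{01}>0].
\end{equation}
The constant term may be written as $L^*$ because $Q=0$ at $\bs p^*$.

\medskip\noindent{\bf Step 3: a clique gives a deviation.}
Let the vertices $v_j\in U_j$ form a clique, and put $v_0=0$. Price main good $j$ in proportion to $(1+\varepsilon)^{\ell(v_j)}$, price the small goods as in Step 2, and scale the total to $M$. Then $p_j=1+O(\varepsilon)$ and
\[
0\le d_{lj}-(\ell(v_j)-\ell(v_l))\le O(\varepsilon).
\]
So $\tau_{lj}=\ell(v_j)-\ell(v_l)$ and $Q=-\frac1{20}+O(\varepsilon)$. By (\ref{Q}), $S$ is not a NESP.

\medskip\noindent{\bf Step 4: a deviation gives a clique.}
Suppose that $L<L^*$. Then $Q\le O(\varepsilon)$ by (\ref{Q}). For every pair $l<j$ we have $\tau_{lj}=0$ or $0<\tau_{lj}\le d_{lj}$, so $d_{lj}^2-\tau_{lj}^2\ge(d_{lj}-\tau_{lj})^2$. Hence $(d_{lj}-\tau_{lj})^2\le\frac1{20}+O(\varepsilon)$, which gives $|d_{lj}-\tau_{lj}|<\frac14$. Since $d_{0j}=d_{0l}+d_{lj}+O(\varepsilon)$ and the $\tau_{lj}$ are integers,
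\begin{equation}\label{add}
\tau_{0j}=\tau_{0l}+\tau_{lj}\qquad(1\le l<j\le k).
\end{equation}

Assume that $\tau_{01}=0$. Then $\tau_{0j}=\tau_{1j}$ for $j\ge2$, and both vanish because $T_{0j}$ and $T_{1j}$ are disjoint. By (\ref{add}) all $\tau_{lj}$ vanish, so no switch is on and $H_a(\bs p)=H_a(\bs p^*)$. Since $\bs p^*$ is balanced, Lemma \ref{count} gives $L\ge L^*$, a contradiction.

So $\tau_{01}>0$, and by (\ref{add}) every $\tau_{0j}$ is positive. Thus $\tau_{0j}=\ell(v_j)$ for some $v_j\in U_j$. For $1\le l<j$, the number $\tau_{lj}=\ell(v_j)-\ell(v_l)$ is positive and therefore lies in $T_{lj}$. This difference determines its two vertices, so $v_l$ and $v_j$ are adjacent. Hence $v_1,\dots,v_k$ form a clique.

In both markets, then, $S$ is a NESP iff there is no multicolored clique. Market I gives the bound in $n$ and Market II gives the bound in $m$. \qed

\end{document}
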